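# The dimension-free complexity of minimizing a strongly convex function plus a composite function with Lagrangian information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran Dinh and Diehl minimize $g+\phi\circ F$ at the rate $O(1/k^2)$ with $k$ linearizations of $F$, when $g$ has strong convexity parameter $\kappa L_\phi L_F$ and $\kappa\ge1$. We determine how far this rate can be improved, uniformly in the dimension, if a method may also keep Lagrangian terms $\lambda^TF$ in its subproblems. In Euclidean norms, a normalized accuracy $\varepsilon$ costs $\Theta(\ln\frac1\varepsilon)$ linearizations for $\kappa=1$ and $(2+o(1))\ln\frac1\varepsilon/\ln\ln\frac1\varepsilon$ for fixed $\kappa>1$. One formula describes the whole transition up to absolute constants. The lower bound holds for randomized methods and quadratic $F$, with any dimension-independent number of Lagrangians. A deterministic scheme with exactly solved convex subproblems attains it. If the range of $F$ carries the $l_1$-norm and $\kappa=1$, no deterministic method of this kind improves the order $1/k^2$.

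**Keywords:** Composite function · sequential convex programming · Hessian of the Lagrangian · lower complexity bound · exact penalty.

## 1 Introduction

Our object of study is the problem

$$f^*:=\min\{f(x):=g(x)+\phi(F(x))\mid x\in\Omega\},\tag{P}$$

where $\Omega\subseteq\mathbf R^n$ is closed and convex, $g:\mathbf R^n\to\mathbf R$ and $\phi:\mathbf R^m\to\mathbf R$ are convex, and $F:\mathbf R^n\to\mathbf R^m$ is differentiable. Exact penalty functions have this form. A basic example is the penalized search for a minimum norm solution of $F(x)=0$:

$$\min_{x\in\mathbf R^n}\ \tfrac12\|x\|^2+\kappa^{-1}\|F(x)\|.\tag{1.1}$$

We work in the setting of Tran Dinh and Diehl [13, Section 5]. Norms are Euclidean unless stated otherwise.

**A.1.** The function $\phi$ is $L_\phi$-Lipschitz on $\mathbf R^m$, and $F'$ is $L_F$-Lipschitz on $\mathbf R^n$ in the operator norm.

**A.2.** The function $g$ is strongly convex with parameter $\tau=\kappa L_\phi L_F>0$, where $\kappa\ge1$.

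**A.3.** A point $x^0$ and a radius $R>0$ are given, and some solution $x^*$ satisfies $\|x^*-x^0\|\le R$.

Under these assumptions, the accelerated scheme of [13] has error at most $4L_\phi L_FR^2/(k(k+1))$ after $k$ linearizations of $F$. For $\kappa=1$, a deterministic method that sees only linearizations cannot improve this order. Indeed, the case $m=1$ already contains smooth convex minimization [5, 9]. Drusvyatskiy and Paquette [6] developed accelerated prox-linear methods further. Yudin and Gasnikov [15] recently gave matching bounds for several classes of Gauss–Newton problems, with lower bounds built on scalar functions.

Many nonlinear programming methods see more than linearizations. Sequential quadratic programming (SQP) evaluates the Hessian of a Lagrangian [7], and Robinson's method [12] keeps the whole term $\lambda^TF$ in its subproblem. Under A.2, the function $g+\lambda^TF$ is convex whenever $\|\lambda\|\le L_\phi$. Keeping it therefore fits the program of [13], which is to retain convex structure in the subproblems. A scalar hard instance says nothing about such methods, because one Lagrangian reveals it completely.

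The closest work on second-order information concerns other models. Doikov and Nesterov [4] use higher derivatives of all components of $F$. Hamad and Hinder [8] analyze an interior-point method for convex programs, with a bound that depends on the number of constraints and is polynomial in $1/\varepsilon$. Arjevani and Shamir [2] show, under restrictions on the method, that Hessians of single summands do not help on quadratic finite sums.

Our aim is to find how much Lagrangian information is worth for (P). A method knows $g,\phi,\Omega,x^0,R$ and the constants in A.1–A.2. It learns about $F$ through two kinds of queries:

- a *linearization* at $y\in\mathbf R^n$ returns $F(y)$ and $F'(y)$;
- a *Lagrangian query* at $\lambda\in\mathbf R^m$ returns the entire function $x\mapsto\lambda^TF(x)$.

For quadratic $F$, once one linearization is known, a Lagrangian query is exactly the Hessian evaluation of SQP. A *$(k,s)$-method* makes at most $k$ linearizations and $s$ Lagrangian queries, adaptively and in any order, and outputs $\hat x\in\Omega$. It may be randomized, and all other computation is free.

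Let $N(\varepsilon,\kappa)$ be the least $k$ for which there are a finite $s$ and a $(k,s)$-method with

$$\mathbf E[f(\hat x)-f^*]\le\varepsilon\tau R^2$$

on every problem satisfying A.1–A.3 with this $\kappa$, in every dimension. The budget $s$ must not depend on the dimension, since $m$ Lagrangian queries determine $F$. Put

$$\Lambda:=\ln\frac1{1-\kappa^{-2}}\in(0,\infty].$$

We prove that, for all $\kappa\ge1$ and $0<\varepsilon\le1/32$,

$$N(\varepsilon,\kappa)=\Theta\!\left(1+\frac{\ln(1/\varepsilon)}{\ln\big(2+\ln(1/\varepsilon)/\Lambda\big)}\right)\tag{1.2}$$

with absolute constants. For fixed $\kappa>1$ we also find the leading constant as $\varepsilon\to0$. The lower bound needs only problem (1.1) with quadratic $F$. The upper bound is deterministic and has $s<k$.

Thus the rate of [13] can be improved to a linear one even at $\kappa=1$, where $f$ need not be strongly convex, and there it cannot be made superlinear. This gain depends on the norm. In [13] the Euclidean norm is adopted only for convenience, but for the $l_1$-penalty with $\kappa=1$ we show that deterministic methods remain at the order $1/k^2$.

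Replacing $F$, $\phi$, $g$ by $F/L_F$, $\phi(L_F\,\cdot)/\tau$, $g/\tau$, we assume from now on that

$$\tau=L_F=1,\qquad L_\phi=1/\kappa.$$

Matrices used as variables carry the Frobenius norm, and $P_V$ is the orthogonal projector onto a subspace $V$.

Section 2 constructs the hard problems, and Section 3 derives the lower bound. Section 4 gives the matching scheme and proves (1.2). Section 5 treats the $l_1$-penalty.

## 2 A family of hard problems and its properties

Fix $k\ge0$ and put

$$K:=k+1,\qquad \theta:=(2+K/\Lambda)^{-1/2}.$$

For $0\le j\le K$ define

$$w_j:=(1-\theta^2)^j,\qquad \alpha_j:=\sqrt{1-w_j},\qquad \beta_j:=\sqrt{w_j}.$$

Let $t_j:=\theta\beta_{j-1}$ for $1\le j\le K$, and $t_{K+1}:=0$. We have $t_j^2=w_{j-1}-w_j$, $\theta^2\le\frac12$ and $-\ln(1-\theta^2)\le\theta^2/(1-\theta^2)\le\Lambda/K$. Hence

$$\sum_{i\le j}t_i^2=\alpha_j^2,\qquad \alpha_K\le1/\kappa,\qquad w_K\ge2^{-K}.\tag{2.1}$$

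Set $\gamma_j:=1-\alpha_j^4+\beta_jt_{j+1}$. Starting from $r_K:=1$, define positive numbers $r_{K-1},\dots,r_0$ by

$$\tfrac12\beta_{i-1}t_i\,r_{i-1}^2=\gamma_ir_i^2+t_i^2\sum_{j=i}^K\alpha_j^2r_j^2 .\tag{2.2}$$

All these numbers are known to the method. The hidden data are homogeneous quadratic maps $Q_i:\mathbf R^{b_{i-1}}\to\mathbf R^{b_i}$, $1\le i\le K$, and unit vectors $u_i\in\mathbf R^{b_i}$, with $u_0$ fixed. We require

$$\|Q_i(z)\|\le\|z\|^2,\qquad Q_i(u_{i-1})=u_i,\qquad u_i^TQ_i(z)=(u_{i-1}^Tz)^2.\tag{2.3}$$

The variable $x$ consists of vectors $z_j\in\mathbf R^{b_j}$ and matrices $Z_{ij}\in\mathbf R^{b_i\times b_j}$, for $1\le i\le j\le K$. With the constant vector $z_0:=r_0u_0$, define $F=(F_1,\dots,F_K)$ by

$$F_i(x):=\frac{\beta_{i-1}}2Q_i(z_{i-1})-\frac{\gamma_ir_i}{t_i}z_i+\sum_{j=i}^K\alpha_jZ_{ij}z_j.\tag{2.4}$$

Without the last sum, $F(x)=0$ is a repeated-squaring system. Each of its links needs a multiplier, and the squared norms of these multipliers must add up to at most $\kappa^{-2}$. The variables $Z_{ij}$ let the earlier multipliers cancel curvature of $g$ in the later blocks. Later multipliers can then be geometrically smaller, which is what produces a linear rate at $\kappa=1$.

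**Lemma 2.1.** *The Jacobian of (2.4) is $1$-Lipschitz.*

*Proof.* The homogeneous quadratic part of $F$ is $\sum_{j=1}^Kq_j$. Here $q_j$ has the entry $\alpha_jZ_{ij}z_j$ in each block $i\le j$ and, if $j<K$, the entry $\frac12\beta_jQ_{j+1}(z_j)$ in block $j+1$. With $a:=\|z_j\|^2$ and $c:=\sum_{i\le j}\|Z_{ij}\|^2$, we get

$$\|q_j(x)\|^2\le\alpha_j^2ac+\tfrac14\beta_j^2a^2\le\tfrac14(a+c)^2 .$$

The triangle inequality gives $\|\sum_jq_j(x)\|\le\frac12\|x\|^2$. So the Hessian of $\lambda^TF$ has spectral norm at most $1$ for every unit vector $\lambda$, which is the claim. ∎

**Lemma 2.2.** *Problem (1.1) with the map (2.4) has a solution $x^*$ with $\|x^*\|^2\le2(7/\theta)^k$. Moreover, for every $x$,*

$$f(x)-f^*\ge\tfrac12w_K\|z_K-u_K\|^2.\tag{2.5}$$

*Proof.* Define $x^*$ by $z_j^*:=r_ju_j$ and $Z_{ij}^*:=-\alpha_jt_ir_ju_iu_j^T$. By (2.2) and (2.3), $F(x^*)=0$.

Let $\zeta:=(t_1u_1,\dots,t_Ku_K)$ and $\mathcal L(x):=\frac12\|x\|^2+\zeta^TF(x)$. Since $\|\zeta\|\le1/\kappa$ by (2.1), we have $f\ge\mathcal L$, with equality at $x^*$. Completing the square in each $Z_{ij}$ and using (2.1) and (2.3), we obtain

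$$\mathcal L(x)=\text{const}+\frac12\sum_{i\le j}\|Z_{ij}+\alpha_jt_iu_iz_j^T\|^2+\sum_{j=1}^K\Big(\frac12z_j^TH_jz_j-\gamma_jr_ju_j^Tz_j\Big),$$

where $H_j:=(1-\alpha_j^4)I+\beta_jt_{j+1}u_ju_j^T$. Now $H_ju_j=\gamma_ju_j$, and $H_j\succeq w_jI$ because $1-\alpha_j^4=w_j(2-w_j)$. Hence

$$\mathcal L(x)\ge\mathcal L(x^*)+\tfrac12w_K\|z_K-u_K\|^2.$$

This proves the optimality of $x^*$ and (2.5).

Put $S_i:=\sum_{j\ge i}r_j^2$. Since $\gamma_i\le3w_i$, the right-hand side of (2.2) is at most $(3w_i+w_{i-1}-w_i)S_i\le3w_{i-1}S_i$. The left-hand side equals $\frac12\theta w_{i-1}r_{i-1}^2$. Thus $r_{i-1}^2\le6S_i/\theta$, and $S_{i-1}\le7S_i/\theta$. Therefore

$$\|x^*\|^2=\sum_{j=1}^K(1+\alpha_j^4)r_j^2\le2S_1\le2(7/\theta)^k.\qquad∎$$

## 3 Lower complexity bound

It remains to hide $u_K$ from a $(k,s)$-method. Random rotations are a standard tool for this purpose [14]. However, with the rank-one choice $Q_i(z)=(u_{i-1}^Tz)^2u_i$, a single random Lagrangian would display $u_1,\dots,u_{K-1}$ up to sign. We therefore rotate the whole tensor square.

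Let $b$ be a large integer and $b_i:=b^{2^i}$, so that $b_i=b_{i-1}^2$. Let $U_1,\dots,U_K$ be independent Haar-distributed orthogonal matrices of sizes $b_1,\dots,b_K$. Define

$$Q_i(z):=U_i(z\otimes z),\qquad u_i:=Q_i(u_{i-1}).\tag{3.1}$$

Then (2.3) holds.

Fix a deterministic measurable $(k,s)$-method. We may assume that it makes exactly $k$ linearizations, at points $y^1,\dots,y^k$, and we write $y^K$ for its output. Let $\mathcal H_i$ be the $\sigma$-field generated by $U_{i+1},\dots,U_K$ and by all answers received before $y^i$ is announced. The points $y^1,\dots,y^i$ are $\mathcal H_i$-measurable.

We use a standard conditioning property of a Haar matrix $U$ (see, e.g., [11]). Suppose that products $Uv$ and $U^Tw$ are formed with adaptively chosen vectors, and let $A$ be the span of all these $v$ and $U^Tw$. Given the products, $U$ is known on $A$ and is a uniformly distributed isometry from $A^\perp$ onto $(UA)^\perp$. This follows by induction. A new product reveals at most the image or preimage of one unit vector under the current isometry, and by invariance the rest stays uniform.

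**Lemma 3.1.** *Let $1\le i\le K$, and let $V$ be an $\mathcal H_i$-measurable subspace of $\mathbf R^{b_i}\otimes\mathbf R^{b_i}$ with $\dim V\le Kb_i+s$. Then*

$$\mathbf E\|P_V(u_i\otimes u_i)\|^2=O(1/b)\quad\text{as }b\to\infty,$$

*with a constant depending only on $k$ and $s$.*

*Proof.* We use induction on $i$. Condition on all $U_l$ with $l\ne i$. This fixes the unit vector $p:=u_{i-1}\otimes u_{i-1}$, and $u_i=U_ip$.

Every answer given before $y^i$ is announced can be computed from products with $U_i$:

- A Lagrangian query needs $U_i^T\lambda_i$, where $\lambda_i$ is the $i$-th block of $\lambda$.
- A linearization, which can occur only if $i\ge2$, needs $U_i(z\otimes e+e\otimes z)$. Here $z$ is the $z_{i-1}$-block of the query point and $e$ runs through a basis of $\mathbf R^{b_{i-1}}$.

Let $A$ be the resulting subspace when $y^i$ is announced. For large $b$ we have $\dim A\le kb_{i-1}+s\le b_i/2$.

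We first show that $a:=\|P_Ap\|$ is small. Let $A'\subseteq A$ be the corresponding subspace just after linearization number $i-1$, with $A':=\{0\}$ if $i=1$. For $i\ge2$, this subspace is determined by $y^1,\dots,y^{i-1}$, the multipliers queried before $y^{i-1}$, and $U_i$. It is therefore $\mathcal H_{i-1}$-measurable, and the induction hypothesis gives $\mathbf E\|P_{A'}p\|^2=O(1/b)$.

Only Lagrangian queries lie between $A'$ and $A$. Each one either leaves the current subspace unchanged or adds a uniformly distributed direction of its orthogonal complement. Consequently,

$$\mathbf E\,a^2\le\mathbf E\|P_{A'}p\|^2+2s/b_i=O(1/b).\tag{3.2}$$

Now condition also on all the products above. This fixes $A$, $U_iA$ and $V$. Write $p=P_Ap+\sqrt{1-a^2}\,p'$ with a unit vector $p'\in A^\perp$. Then $\omega:=U_ip'$ is uniform on the unit sphere of $W:=(U_iA)^\perp$, whose dimension $n'$ is at least $b_i/2$. Also $\|u_i-\omega\|^2\le2a^2$, so that

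$$\|u_i\otimes u_i-\omega\otimes\omega\|^2\le8a^2.\tag{3.3}$$

For a matrix $B$ of Frobenius norm one, the fourth moments of the uniform distribution on the sphere give

$$\mathbf E(\omega^TB\omega)^2\le\frac{\langle B,P_W\rangle^2+2}{n'(n'+2)}.$$

Sum this over an orthonormal basis of $V$. By Bessel's inequality, the terms $\langle B,P_W\rangle^2$ add up to at most $n'$. So the conditional expectation of $\|P_V(\omega\otimes\omega)\|^2$ is at most $(n'+2\dim V)/(n')^2=O(1/b)$. Together with (3.2) and (3.3), this completes the induction. ∎

**Theorem 3.1.** *Let $\kappa\ge1$ and $k,s\ge0$. For every $(k,s)$-method, possibly randomized, there is a problem (1.1) with quadratic $F$ that satisfies A.1–A.3 and on which*

$$\mathbf E[f(\hat x)-f^*]\ge\frac{\tau R^2}{16}\left(14\sqrt{2+\frac{k+1}\Lambda}\right)^{-k}.\tag{3.4}$$

*The dimensions depend only on $k$ and $s$. For deterministic methods they can be taken polynomial in $k+s$.*

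*Proof.* Take (2.4) with (3.1), $x^0:=0$ and $R^2:=2(7/\theta)^k$. Lemmas 2.1 and 2.2 give A.1–A.3.

Fix the random seed of the method. Let $\hat z$ be the $z_K$-block of its output, and let $e$ be a unit vector with $\hat z\in\mathbf Re$. Lemma 3.1 with $V=\mathbf R(e\otimes e)$ gives $\mathbf E(e^Tu_K)^4=O(1/b)$. For large $b$ it follows that

$$\mathbf E\|\hat z-u_K\|^2\ge1-\mathbf E(e^Tu_K)^2\ge\tfrac12 .$$

By (2.1) and (2.5), the expected error is at least $2^{-K}/4=\frac1{16}R^2(\theta/14)^k$. This holds for every seed. Averaging over the seed shows that (3.4) holds for some choice of $U_1,\dots,U_K$.

For a deterministic method, take instead $b_i:=k+s+2$ and $Q_i(z):=(u_{i-1}^Tz)^2u_i$. When $y^i$ is announced, choose $u_i$ orthogonal to the $z_i$-blocks of $y^1,\dots,y^i$ and to the $i$-th blocks of all multipliers queried so far. For $l>i$, the term $Q_l$ then vanishes with its Jacobian at $y^1,\dots,y^i$, and it drops out of every Lagrangian queried before $y^{i+1}$. So each answer depends only on vectors already chosen, and the construction is consistent. Finally $\hat z\perp u_K$, which gives $\|\hat z-u_K\|\ge1$ and hence (3.4). ∎

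At $\kappa=1$, the right-hand side of (3.4) is at least $20^{-k}\tau R^2/16$. The randomized construction has dimension doubly exponential in $k$; we do not know whether a polynomial dimension suffices there.

## 4 A matching algorithm and its global convergence

Assume first that $\kappa>1$. Let $X:=\{x\in\Omega\mid\|x-x^0\|\le R\}$, let $\phi^*$ be the conjugate of $\phi$, and define

$$\mathcal L_\xi:=g+\xi^TF,\qquad D(\xi):=\min_X\mathcal L_\xi-\phi^*(\xi).$$

For $\|\xi\|\le1$, the function $\mathcal L_\xi$ is convex, with strong convexity parameter $1-\|\xi\|$. The dual function $D$ is concave and upper semicontinuous, and its domain lies in the ball of radius $1/\kappa$. Since $X$ is compact, the minimax theorem gives $\max D=f^*$.

Fix $0<\sigma\le1/32$ and put

$$\delta:=4\sigma,\qquad q:=\frac{1-\delta}{1+\delta},\qquad J:=\lceil\Lambda/\sigma^2\rceil,\qquad c_j:=\sqrt{1-e^{-j\sigma^2}}\quad(j\ge0).$$

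The numbers $c_j$ serve as penalty parameters. Let

$$v_j:=\max\{D(\xi)\mid\|\xi\|\le c_j\}\in[-\infty,f^*],\qquad v_{-1}:=-\infty.$$

Since $c_J\ge1/\kappa$, we have $v_j=f^*$ for $j\ge J$. The maximum of $D$ over a centered ball is a concave nondecreasing function of the radius, and $c_{j+1}-c_j$ decreases. Hence the increments $v_{j+1}-v_j$ are nonincreasing once $v_j$ is finite.

Call a pair $(\lambda,j)$ *admissible* if $\|\lambda\|\le c_j$ and $D(\lambda)>v_{j-1}$. This forces $j\le J$. The next lemma is where the Euclidean norm on $\mathbf R^m$ is essential: a segment inside a thin spherical shell can be greatly prolonged without leaving the unit ball.

**Lemma 4.1.** *Let $(\lambda,j)$ be admissible. If $\|\lambda+h\|\le c_{j+1}$ and $D(\lambda+h)\ge D(\lambda)$, then $\|\lambda\pm h/\delta\|<1$.*

*Proof.* Put $w:=e^{-(j-1)\sigma^2}$ and $p(t):=\|\lambda+th\|^2-(1-w)$. For $t\in[0,1]$, concavity gives $D(\lambda+th)>v_{j-1}$. Thus $p(t)\ge0$ if $j\ge1$; for $j=0$ this holds because $w>1$. Also $p(t)\le w(1-e^{-2\sigma^2})\le2\sigma^2w$ on $[0,1]$. Since $p$ is quadratic,

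$$p(t)=(2t-1)(t-1)\,p(0)+4t(1-t)\,p(\tfrac12)+t(2t-1)\,p(1).$$

For $|t|\ge1$ the middle coefficient is nonpositive and the other two are nonnegative. Hence $p(t)\le2\sigma^2w(2t-1)^2$. At $|t|=1/\delta$ this is at most $2(\frac12+\sigma)^2w<w$, which is the claim. ∎

Given an admissible pair, one Lagrangian query yields $y:=\arg\min_X\mathcal L_\lambda$ and $\Delta(x):=\mathcal L_\lambda(x)-\mathcal L_\lambda(y)$. One linearization then yields $\ell(x):=F(y)+F'(y)(x-y)$. We model $D(\lambda+h)-D(\lambda)$ by the concave function

$$M(h):=\min_{x\in X}\{(1-\delta)\Delta(x)+h^T\ell(x)\}-\phi^*(\lambda+h)+\phi^*(\lambda).$$

For $i\in\{j,j+1\}$, consider the subproblem

$$\mu_i:=\max\{M(h)\mid\|\lambda+h\|\le c_i\},\tag{4.1}$$

and let $h_i$ be a maximizer. Up to a constant, (4.1) is the dual of the convex problem

$$\min_{x\in X}\{(1-\delta)\Delta(x)-\lambda^T\ell(x)+\phi_i(\ell(x))\},\qquad \phi_i(u):=\inf_{u'}\{\phi(u')+c_i\|u-u'\|\}.$$

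This is a penalized subproblem of the kind used in [7, 12].

**Lemma 4.2.** *If $(\lambda,j)$ is admissible and $i\in\{j,j+1\}$, then*

$$q\,(v_i-D(\lambda))\le\mu_i\le D(\lambda+h_i)-D(\lambda).$$

*Proof.* Let $T:=\{h\mid\|\lambda\pm h/\delta\|\le1\}$, and take $h\in T$. The functions $\Delta\pm h^T(F-\ell)/\delta$ differ from $\mathcal L_{\lambda\pm h/\delta}$ by affine terms, so they are convex. At $y$ they vanish and have the same directional derivatives as $\Delta$. They are therefore nonnegative on $X$, that is,

$$|h^T(F(x)-\ell(x))|\le\delta\Delta(x),\qquad x\in X.$$

Moreover,

$$D(\lambda+h)-D(\lambda)=\min_X\{\Delta+h^TF\}-\phi^*(\lambda+h)+\phi^*(\lambda).$$

Using $1-\delta=q(1+\delta)$ and the convexity of $\phi^*$, we obtain

$$M(h)\le D(\lambda+h)-D(\lambda)\le q^{-1}M(qh),\qquad h\in T.\tag{4.2}$$

Let $\lambda+h$ attain $v_i$. Then $h\in T$ by Lemma 4.1, and $qh$ is feasible in (4.1). So (4.2) gives the first inequality of the lemma.

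For the second, it suffices to show that $h_i\in T$. Otherwise some $h=th_i$ with $0<t<1$ satisfies $\max_\pm\|\lambda\pm h/\delta\|=1$. Since $M(0)=0\le\mu_i$, concavity gives $M(h)\ge0$. Then $D(\lambda+h)\ge D(\lambda)$ by (4.2), which contradicts Lemma 4.1. ∎

The set $T$ plays the role of the Dikin ellipsoid in path-following methods [10], and (4.2) is used as in iterative refinement [1]. The scheme below raises the penalty only when the model predicts a clear benefit, in the spirit of the steering rules of [3].

---

**Algorithm 1**

**Initialization:** Linearize $F$ at $x^0$. Let $D_0$ be the function $D$ with $F$ replaced by this linearization, and put $a_i:=\max\{D_0(\xi)\mid\|\xi\|\le c_i\}$. Let $j$ be the least index with $a_j>-\infty$ and $a_{j+1}\le a_j+R^2$. Let $\lambda$ attain $a_j$.

**Iteration** (performed $k-2$ times):

*Step 1:* Query $\lambda^TF$, compute $y$, and linearize $F$ at $y$.

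*Step 2:* Solve (4.1) for $i=j$ and $i=j+1$.

*Step 3:* If $q\mu_{j+1}>\mu_j$, replace $(\lambda,j)$ by $(\lambda+h_{j+1},\,j+1)$. Otherwise replace $\lambda$ by $\lambda+h_j$.

**Output:** Perform Step 1 once more and return

$$\hat x:=\arg\min_{x\in\Omega}\Big\{g(x)+\phi(\ell(x))+\frac1{2\kappa}\|x-y\|^2\Big\}.$$

---

This is a deterministic $(k,k-1)$-method. Its last step is the proximal subproblem of [13].

**Theorem 4.1.** *Let A.1–A.3 hold with $\kappa>1$, and let $k\ge2$. Then Algorithm 1 satisfies*

$$f(\hat x)-f^*\le8\cdot4^J(16\sigma)^{k-2-J}\,\tau R^2 .$$

*Proof.* We show that $(\lambda,j)$ stays admissible, and we track $\Gamma:=v_{j+1}-D(\lambda)$.

The initial index exists because $a_{J+1}=a_J>-\infty$. On the common domain of $D$ and $D_0$ we have $|D-D_0|\le R^2/2$. If $j=0$ or $a_{j-1}=-\infty$, the initial pair is clearly admissible. Otherwise $a_j>a_{j-1}+R^2$, and so

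$$D(\lambda)\ge a_j-R^2/2>a_{j-1}+R^2/2\ge v_{j-1}.$$

In all cases $\Gamma\le a_{j+1}-a_j+R^2\le2R^2$.

Suppose that Step 3 increases $j$. By Lemma 4.2,

$$D(\lambda+h_{j+1})\ge D(\lambda)+\mu_{j+1}>D(\lambda)+\mu_j/q\ge v_j .$$

So the new pair is admissible, and the new value of $\Gamma$ is at most $v_{j+2}-v_j\le2(v_{j+1}-v_j)\le2\Gamma$. This case occurs at most $J$ times.

In the other case, $D(\lambda+h_j)-D(\lambda)\ge\mu_j\ge q\mu_{j+1}\ge q^2\Gamma$. The pair stays admissible, and $\Gamma$ is multiplied by at most $1-q^2\le16\sigma$.

Since the increments of $v_j$ are nonincreasing, the final pair satisfies

$$f^*-D(\lambda)\le J\,\Gamma\le2J\,2^J(16\sigma)^{k-2-J}R^2.\tag{4.3}$$

Strong convexity of $\mathcal L_\lambda$ and the Fenchel inequality give

$$\tfrac12(1-1/\kappa)\|x^*-y\|^2\le\Delta(x^*)\le f^*-D(\lambda).$$

Also $|\phi(F(x))-\phi(\ell(x))|\le\|x-y\|^2/(2\kappa)$. Comparing $\hat x$ with $x^*$ in the last subproblem, we get

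$$f(\hat x)-f^*\le\frac1\kappa\|x^*-y\|^2\le\frac{2}{\kappa-1}\big(f^*-D(\lambda)\big).$$

Finally, $1/(\kappa-1)=e^\Lambda(\kappa+1)/\kappa^2\le2e^\Lambda$ and $Je^\Lambda\le(3/2)^Je^{J\sigma^2}\le2^J$. Substituting (4.3) gives the stated bound. ∎

We can now combine the two bounds.

**Theorem 4.2.** *In Euclidean norms, (1.2) holds with absolute constants for all $\kappa\ge1$ and $0<\varepsilon\le1/32$. In particular, $N(\varepsilon,1)=\Theta(\ln(1/\varepsilon))$. For fixed $\kappa>1$,*

$$N(\varepsilon,\kappa)=(2+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\qquad\text{as }\varepsilon\to0.$$

*Proof.* Put $\nu:=\ln(1/\varepsilon)$, $\chi:=\nu/\Lambda$ and $N:=N(\varepsilon,\kappa)$. Theorem 3.1 shows that $N\ge1$ and

$$N\ge\frac{\nu-\ln16}{\ln14+\frac12\ln(2+\chi)}.\tag{4.4}$$

Indeed, (4.4) follows from (3.4) if $N+1\le\nu$, and it is trivial otherwise. Since $\nu-\ln16\ge\nu/5$, this gives both lower estimates.

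For $\kappa>1$, Theorem 4.1 and $16\sigma\le\frac12$ give

$$N\le9+\frac{3\Lambda}{\sigma^2}+\frac{\nu}{\ln(1/(16\sigma))}.\tag{4.5}$$

If $\chi$ exceeds a sufficiently large absolute constant $\chi_0$, take $\sigma:=\chi^{-1/2}\ln\chi$. Then

$$N\le9+\frac{3\nu}{\ln^2\chi}+\frac{\nu}{\frac12\ln\chi-\ln(16\ln\chi)}.$$

This proves the upper estimate in (1.2) for $\chi>\chi_0$. It also proves the asymptotic formula, because $\ln\chi\sim\ln\nu$ for fixed $\kappa>1$.

If $\chi\le\chi_0$, which includes $\kappa=1$, we need $N=O(\nu)$. Add $\frac\varepsilon2\|x-x^0\|^2$ to $g$. This raises the optimal value by at most $\varepsilon R^2/2$, and the new solution is still within distance $R$ of $x^0$. The new problem has parameter $(1+\varepsilon)\kappa$, so its value of $\Lambda$ is at most $\ln(1+1/\varepsilon)\le2\nu$. By (4.5) with $\sigma=1/32$ and accuracy $\varepsilon/4$, it is solved to error $\varepsilon R^2/2$ with $O(\nu)$ linearizations. The output then has error at most $\varepsilon R^2$ in the original problem. ∎

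## 5 The $l_1$-penalized case

Now let $\mathbf R^m$ carry the $l_1$-norm. Then $L_\phi$ refers to this norm, and $L_F$ is defined by

$$\|(F'(x)-F'(y))h\|_1\le L_F\|x-y\|\,\|h\|.$$

The $O(1/k^2)$ estimate of [13] remains valid, since its proof does not depend on the norm chosen on $\mathbf R^m$. We show that Lagrangian queries no longer improve its order for deterministic methods. The construction conceals Nesterov's quadratic chain [9] among the components of $F$.

**Theorem 5.1.** *For every deterministic $(k,s)$-method there is a quadratic map $F$, with $L_F=1$ and $m=256(s+1)(k+1)^3$, for which the following holds. The function $f=\frac12\|\cdot\|^2+\|F(\cdot)\|_1$ satisfies A.1–A.3 in the above sense with $\kappa=1$, and*

$$f(\hat x)-f^*\ge\frac{R^2}{28(k+1)^2}.$$

*Proof.* Put $K:=k+1$, $b:=128(s+1)K^2$, $x^0:=0$ and $R^2:=3K$. Let $x=(z_1,\dots,z_{2K-1})$ with $z_j\in\mathbf R^{K+1}$. For unit vectors $u_j$, set $a_j:=u_j^Tz_j$ and $\rho_j:=\|z_j\|$, with $a_0=\rho_0=1$ and $a_{2K}=\rho_{2K}=0$. The quadratic functions

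$$e_j:=\rho_{j-1}^2+\rho_j^2-\tfrac12(a_{j-1}-a_j)^2$$

are convex and nonnegative. For probability vectors $\pi_j\in\mathbf R^b$ with at most $s+1$ nonzero entries, define

$$F_{ji}:=\frac{e_j-2}{4b}+\frac{\pi_{ji}}8(a_{j-1}-a_j)^2,\qquad1\le j\le2K,\quad1\le i\le b.$$

These components are convex, and their sum is $\frac12\|x\|^2$ plus a constant. Their Hessians are thus positive semidefinite and add up to $I$, so $L_F=1$ by the Cauchy–Schwarz inequality. Moreover, $f$ differs by a constant from $\bar f:=2\sum_{j,i}\max\{F_{ji},0\}$.

Let $\Psi(a):=\frac14\sum_j(a_{j-1}-a_j)^2$. Summing only over the supports of the $\pi_j$ gives

$$\bar f(x)\ge\Psi(a)-\frac{2K(s+1)}b=\Psi(a)-\frac1{64K}.\tag{5.1}$$

At the point $z_j=\bar a_ju_j$, where $\bar a_j:=1-j/(2K)$, we have $e_j\le2$. Hence $\min\bar f\le\Psi(\bar a)=1/(8K)$.

The function $f$ is coercive, and projecting each $z_j$ onto $\mathbf Ru_j$ increases no $F_{ji}$. So some minimizer $x^*$ has $z_j=a_ju_j$. For this minimizer, $d:=a-\bar a$ has $d_0=d_{2K}=0$, and (5.1) gives

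$$\tfrac14\sum_j(d_{j-1}-d_j)^2=\Psi(a)-\Psi(\bar a)\le\frac1{64K}.$$

Thus $2|d_j|\le\sum_l|d_{l-1}-d_l|\le8^{-1/2}$. It follows that $|a_j|\le1.2$ and $\|x^*\|^2\le3K$, so A.3 holds.

The hidden data enter $F_{ji}$ only through the term $\frac18(\pi_{ji}-\frac1b)(a_{j-1}-a_j)^2$. Let $y^1,\dots,y^K$ be as in Section 3. When $y^j$ is announced, choose $u_j$ orthogonal to the $z_j$-blocks of all points announced so far. Choose $\pi_j$ so that $\sum_i(\pi_{ji}-\frac1b)\lambda_{ji}=0$ for every multiplier queried so far. By Carathéodory's theorem, $s+1$ nonzero entries suffice. Choose the data with $j>K$ at the end by the same rules.

For $l>j$, the hidden term with index $l$ vanishes with its gradient at $y^1,\dots,y^j$, and it cancels in every Lagrangian queried before $y^{j+1}$. The answers are therefore consistent.

The output has $a_K=0$, so $\Psi\ge1/(4K)$ there. By (5.1),

$$f(\hat x)-f^*\ge\frac1{4K}-\frac1{64K}-\frac1{8K}=\frac7{64K}\ge\frac{R^2}{28K^2}.\qquad∎$$
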